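# VARIABLE KERNEL ESTIMATES: A SHORT PROOF THAT THE BANDWIDTH CANNOT BE TUNED

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Devroye and Lugosi showed that every data-based, location-dependent bandwidth loses a factor of order $n^{1/10}$ in expected L1 error against the best such bandwidth, for some bounded monotone convex density. We give a short self-contained proof, with better constants. The counterexamples are given by one formula, a parabola with small ripples, and the lower bound is obtained by integrating a pointwise inequality. One more paragraph produces a single convex, twice differentiable density that is bad for infinitely many sample sizes.

KEYWORDS AND PHRASES. Density estimation, variable kernel estimate, bandwidth selection, convex densities, minimax lower bounds.

2020 MATHEMATICS SUBJECT CLASSIFICATIONS: Primary 62G07.

RUNNING HEAD: TUNING VARIABLE BANDWIDTHS

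## 1. Introduction.

Let $X_1,\ldots,X_n$ be independent real random variables with a common unknown density $f$. For a kernel $K$ of integral one and a bandwidth $h>0$, the kernel estimate is

$$f_{n,h}(x)=\frac1n\sum_{i=1}^n K_h(x-X_i),\qquad K_h(u)=\frac1hK\Big(\frac uh\Big).$$

A constant bandwidth can be learned from the data. Under mild conditions on $K$, the selector of Devroye and Lugosi (1996) has, for every $f$, an expected L1 error that is asymptotically at most three times the best possible.

The picture changes when the bandwidth may vary with $x$. For a measurable positive function $H(x)=H(x;X_1,\ldots,X_n)$, put

$$R_n(H,f)=\mathbf E\int|f_{n,H(x)}(x)-f(x)|\,dx,\qquad R_n^*(f)=\inf_{h:\mathbb R\to(0,\infty)}R_n(h,f),$$

where the infimum is over nonrandom measurable functions. Write $\mathcal F_B$ for the densities that vanish off an interval, of length $s$ say, and are nondecreasing, convex and at most $B/s$ on that interval. Devroye and Lugosi (2000, Theorem 1) proved that for a symmetric nonnegative square-integrable kernel and $n\ge24$,

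$$\inf_H\ \sup_{f\in\mathcal F_{7/3}}\frac{R_n(H,f)}{R_n^*(f)}\ge\frac{n^{1/10}}{324\sqrt\rho}.\tag{1}$$

Here $\rho=2c\int K^2$ is the shape parameter of $K$, and $[-c,c]$ is the smallest interval off which $K$ vanishes.

Their proof compares two rates. First, $R_n^*(f)=O(n^{-1/2})$ for convex $f$, thanks to the zero-bias bandwidths noticed by Hazelton (1996) and Sain and Scott (1997). Second, no estimate beats $n^{-2/5}$ uniformly over $\mathcal F_{7/3}$. Most of the work lies in the second step. Piecewise linear functions are joined subject to seven conditions, their heights and integrals are summed to find a normalizing constant, a Hellinger affinity is estimated, and a theorem of Assouad (1983) is invoked. See also Devroye and Lugosi (2001, Chapter 15) and, for discrete convex densities, Devroye and Reddad (2019). We know of no other route to (1) in the literature.

We keep the comparison of rates and the short first step, which is reproved below, and replace the second step. The parabola $2/3+x^2$ supplies mass, monotonicity and curvature all at once. Ripples with arbitrary signs can be added to it, and nothing has to be matched or normalized. The inequality $\min(p,q)\ge q-q^2/(4p)$ then bounds the error at each point, so that neither Hellinger affinities nor a general lower bound theorem are needed.

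The ingredients have precedents. Comparing two hypotheses through $\int\min(p,q)$ is due to Le Cam (1973), and flipping one sign at a time is Assouad's idea. Smooth perturbations and the product formula for $\int q^2/p$ are standard (Tsybakov, 2009, Chapter 2). Perturbed quadratics are used in entropy lower bounds for convex functions, with chords by Guntuboyina and Sen (2013) and with cubed sines by Gao and Wellner (2017). Our contribution is to combine them into a direct proof of (1) and of its companion for a fixed density.

## 2. The main result.

If $\rho=\infty$, then (1) is trivial, so $K$ has compact support throughout. Rescaling $K$ multiplies all bandwidths by a constant and leaves $\rho$ unchanged. We therefore take $c=1$, so that $\int K^2=\rho/2$. Since $\mathcal F_{5/3}\subset\mathcal F_{7/3}$, the following statement contains (1).

THEOREM 1. *For every symmetric nonnegative square-integrable kernel with shape parameter $\rho$, and every $n\ge8$,*

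$$\inf_{H:\mathbb R^{n+1}\to(0,\infty)}\ \sup_{f\in\mathcal F_{5/3}}\frac{R_n(H,f)}{R_n^*(f)}\ge\frac{n^{1/10}}{272\sqrt\rho}.$$

We start with the denominator. The argument is that of Devroye and Lugosi.

LEMMA 1. *If a density $f$ vanishes off $[0,1]$ and is positive, convex and at most $B$ on $[0,1]$, then $R_n^*(f)\le\sqrt{4B\rho/n}$.*

PROOF. For $x\notin[0,1]$, let $h(x)$ be the distance from $x$ to $[0,1]$. The estimate at $x$ is then zero almost surely. For $0<x<1$, put $\delta(x)=\min(x,1-x)$ and

$$m(x,r)=\mathbf Ef_{n,r}(x)=\int f(x-ru)K(u)\,du.$$

Jensen's inequality gives $m(x,r)\ge f(x)$ for $r\le\delta(x)$. By dominated convergence, $m$ is continuous and $m(x,r)\to0$ as $r\to\infty$. Hence

$$h(x)=\inf\{r>0:m(x,r)<f(x)\}$$

satisfies $\delta(x)\le h(x)<\infty$ and $m(x,h(x))=f(x)$. It is measurable because the sets $\{x\in(0,1):h(x)<a\}$ are open. With this bandwidth the estimate is unbiased, so its expected error is at most its standard deviation:

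$$\mathbf E|f_{n,h(x)}(x)-f(x)|\le\sqrt{\frac{\mathbf EK_{h(x)}^2(x-X_1)}{n}}\le\sqrt{\frac{B\int K^2}{n\,h(x)}}\le\sqrt{\frac{B\rho}{2n\,\delta(x)}}.$$

Now integrate, using $\int_0^1\delta^{-1/2}=\sqrt8$. □

Next we define the counterexamples. Cut $[0,1]$ into $k$ equal intervals $A_1,\ldots,A_k$. For $\theta\in\{-1,1\}^k$, let $f_\theta$ vanish off $[0,1]$, and set

$$f_\theta(x)=\frac23+x^2+\theta_i\,g(x)\quad(x\in A_i),\qquad\text{where } g(x)=\frac{\sin^3(2\pi kx)}{60k^2}.\tag{2}$$

The ripple $g$ has integral zero on each $A_i$, so $\int f_\theta=1$. Since $g$, $g'$ and $g''$ vanish at the endpoints of each $A_i$, we have $f_\theta\in C^2[0,1]$. The identity $4\sin^3u=3\sin u-\sin3u$ gives $|(\sin^3)''|\le3$, so $|g''|\le\pi^2/5<2$. Thus $f=f_\theta$ satisfies

$$f(0)=\tfrac23,\qquad f'(0)=0,\qquad f(1)=\tfrac53,\qquad 0\le f''\le4.\tag{3}$$

It is therefore convex and nondecreasing on $[0,1]$, takes values in $[2/3,5/3]$ there, and belongs to $\mathcal F_{5/3}$.

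LEMMA 2. *Let $n\ge8$ and $k=\lceil n^{1/5}/3\rceil$. For every measurable real-valued estimate $f_n(x)=f_n(x;X_1,\ldots,X_n)$,*

$$\max_\theta\ \mathbf E_\theta\int|f_n-f_\theta|\ge\frac1{105\,n^{2/5}},$$

*where $\mathbf E_\theta$ refers to a sample from $f_\theta$.*

PROOF. Fix $x\in A_i$, and let $\theta'$ be $\theta$ with its $i$-th sign reversed. Let $p$ and $q$ be the joint densities on $[0,1]^n$ of samples from $f_\theta$ and $f_{\theta'}$. As $f_\theta\ge2/3$ and $n\le243k^5$,

$$\int\frac{q^2}{p}=\left(1+\int_{A_i}\frac{(f_{\theta'}-f_\theta)^2}{f_\theta}\right)^n\le\left(1+\frac1{600k^5}\right)^n\le e^{243/600}<\frac85.\tag{4}$$

The numbers $f_\theta(x)$ and $f_{\theta'}(x)$ are $2|g(x)|$ apart. Also, $\min(p,q)\ge q-q^2/(4p)$, because $(2p-q)^2\ge0$. The triangle inequality and (4) now give

$$\mathbf E_\theta|f_n(x)-f_\theta(x)|+\mathbf E_{\theta'}|f_n(x)-f_{\theta'}(x)|\ \ge\ 2|g(x)|\int\min(p,q)\ \ge\ \frac65\,|g(x)|.$$

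The two terms on the left have the same average over $\theta$, so that average is at least $\frac35|g(x)|$. Integrate over $x\in[0,1]$. Since $|\sin|^3$ has mean $4/(3\pi)$,

$$2^{-k}\sum_\theta\mathbf E_\theta\int|f_n-f_\theta|\ \ge\ \frac35\int_0^1|g|\ =\ \frac1{75\pi k^2}.$$

Finally, $n^{1/5}/3>1/2$ implies $k\le\frac23n^{1/5}$, and $75\pi\cdot\frac49<105$. □

PROOF OF THEOREM 1. Given $H$, Lemma 2 provides a $\theta$ with $R_n(H,f_\theta)\ge n^{-2/5}/105$. Lemma 1 gives $R_n^*(f_\theta)\le\sqrt{20\rho/(3n)}$. Divide, and note that $105\sqrt{20/3}<272$. □

## 3. One bad density for the entire sequence.

The density found above depends on $n$. Devroye and Lugosi (2000, Theorem 2) obtained a fixed, piecewise convex counterexample from two further lemmas and a recursive construction on infinitely many intervals. The classical category argument behind the uniform boundedness principle is shorter, and yields a density that is convex and twice continuously differentiable on its support. For a related view of minimax rates as generic rates, based on prevalence, see Fraysse (2009).

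Let $\mathcal G\subset\mathcal F_{5/3}$ be the class of densities on $[0,1]$ that lie in $C^2[0,1]$ and satisfy (3). By translation, any other unit interval would serve equally well.

THEOREM 2. *Let $a_n$ be positive numbers tending to zero.*

A. *For every sequence of estimates $f_n$, there is an $f\in\mathcal G$ such that, for infinitely many $n$,*
$$\mathbf E\int|f_n-f|\ge a_nn^{-2/5}.$$

B. *For $K$ as in Theorem 1 and every sequence of data-based bandwidths $H_n$, there is an $f\in\mathcal G$ such that, for infinitely many $n$,*
$$\frac{R_n(H_n,f)}{R_n^*(f)}\ge a_nn^{1/10}.$$

PROOF. The class $\mathcal G$ is convex. Under the metric $\sup_{[0,1]}|f''-\varphi''|$ it is complete and has diameter at most 4, and convergence in this metric implies uniform convergence. By Fatou's lemma, the risk

$$L_n(f)=\int_{[0,1]^n}\int|f_n(x;y)-f(x)|\prod_{j=1}^nf(y_j)\,dx\,dy$$

is lower semicontinuous on $\mathcal G$. Hence the sets

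$$\mathcal G_N=\{f\in\mathcal G:\ L_n(f)\le a_nn^{-2/5}\text{ for all }n\ge N\}$$

are closed. If A fails, they cover $\mathcal G$. By Baire's theorem, some $\mathcal G_N$ then contains a closed ball of $\mathcal G$, with center $\varphi$ and radius $4t$ say, where $0<t<1$. In particular, it contains $(1-t)\varphi+tf_\theta$ for every $k$ and $\theta$.

These densities are at least $2/3$ on $[0,1]$, and reversing $\theta_i$ changes them only on $A_i$, by $2t|g|$. So (4) still holds, and the proof of Lemma 2 applies with $tg$ in place of $g$. It gives $t/105\le a_n$ for all $n\ge\max(N,8)$, a contradiction. This proves A.

For B, apply A to the estimates $f_{n,H_n(x)}(x)$ and the sequence $a_n\sqrt{20\rho/3}$, and use Lemma 1. □

## 4. Extension to kernels of higher order.

Let $K$ be symmetric, square integrable and zero off $[-1,1]$, but possibly negative in places. Suppose that it has order $2s$: $\int K=1$, $\int u^jK(u)\,du=0$ for $1\le j<2s$, and $S=\int u^{2s}K(u)\,du\ne0$. Devroye and Lugosi (2000, Section 4) indicated, without proving the required minimax bound, that the exponent $1/10$ should then become $1/(8s+2)$. A change in formula (2) proves this. Take $k=\lceil n^{1/(4s+1)}\rceil$ and, on $A_i$,

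$$f_\theta(x)=1+\frac{\operatorname{sign}S}{2}\left(x^{2s}-\frac1{2s+1}\right)+\theta_i\,g(x),\qquad g(x)=\frac{\eta\sin^{2s+1}(2\pi kx)}{k^{2s}}.$$

For $0<\eta\le1/6$, these are densities in $C^{2s}[0,1]$ with values in $[1/3,5/3]$. Moreover, $|g^{(2s)}|\le C_s\eta$, where $C_s$ depends only on $s$. For $r\le\delta(x)$, Taylor's formula gives

$$m(x,r)-f_\theta(x)\ge r^{2s}\left(\frac{|S|}2-\frac{C_s\eta}{(2s)!}\int|K|\right).$$

Fix $\eta$ so small that the right side is nonnegative. This replaces Jensen's inequality, which was the only use of convexity and of $K\ge0$ in Lemma 1. Hence $R_n^*(f_\theta)\le\sqrt{20\rho/(3n)}$, with $\rho=2\int K^2$.

In place of (4) we have $\int q^2/p\le e^{12\eta^2}<8/5$. So for every $H$, some $\theta$ satisfies $R_n(H,f_\theta)\ge\frac35\int_0^1|g|$, which is of order $n^{-2s/(4s+1)}$. Therefore

$$\inf_H\ \max_\theta\frac{R_n(H,f_\theta)}{R_n^*(f_\theta)}\ge C\,n^{1/(8s+2)}$$

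for a constant $C>0$ that depends only on $K$.
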